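# The Price of Random Noise in Greedy Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Edge probabilities in the independent cascade model have to be estimated, so the greedy algorithm is in practice run on noisy input. Goyal, Bonchi and Lakshmanan perturbed every probability independently by up to 20% and found that the chosen seeds barely changed. We study how far this robustness extends in the worst case.

Fix a relative noise level $\delta\le 1/2$ and a constant number of seeds, and assume that no true probability exceeds $1/(1+2\delta)$. We construct acyclic $n$-node graphs on which uniform noise makes greedy lose a factor $n^{\Omega(\delta/\log\log n)}$ of the optimal spread. We then prove a matching bound $n^{O(\delta/\log\log n)}$ for all acyclic graphs and all independent unbiased noise of this level. For arbitrary directed graphs we prove the bound $n^{O(\delta\log\log\log n/\log\log n)}$. All bounds hold with high probability. Thus random noise can cost more than any power of $\log n$, but, unlike adversarial noise, it cannot cost a power of $n$.

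## 1. INTRODUCTION

Influence maximization asks for $k$ users whose activation leads to the largest expected cascade. Kempe *et al.* [12] showed that a greedy algorithm achieves a $(1-1/e)$-approximation when the edge probabilities are known. In applications these probabilities are learned from data, and the guarantee then refers to the learned network rather than the real one.

Goyal *et al.* [9] asked whether this matters. Their method PT changes each probability by an independent random percentage between $-20\%$ and $20\%$. On both of their datasets, 44 of the 50 seeds survived the change, and they list the robustness of greedy among their conclusions. He and Kempe [10] later showed that *adversarial* perturbations can cost a nearly linear factor. They explained the PT experiment by noting that mean-zero noise is absorbed into the coin flips of the cascade.

That observation shows that every *fixed* seed set keeps its spread on average. Greedy, however, chooses its seeds after the noise has been drawn, and it favors the users whom the noise has flattered. How much can this selection effect cost? Can it make random noise as harmful as adversarial noise?

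We answer these questions for noise of a fixed relative size $\delta\le1/2$ and true probabilities at most $1/(1+2\delta)$. For PT, this cap is about $0.71$. Our contributions are as follows.

- We show that for every $k\le\sqrt n$, uniform noise can make greedy lose a factor $n^{\Omega(\delta/\log\log n)}$ on an acyclic graph. With a smaller constant in the exponent, this happens even when all edges have probability $0.01$ (Section 3).
- We prove an inequality that limits the effect of atypical noise on a cascade. Each edge is charged for the information that its noise carries, weighted by the probability that a search reads it (Section 4).
- We show that the loss is at most $k\cdot n^{O(\delta/\log\log n)}$ on acyclic and on symmetric graphs, and at most $k\cdot n^{O(\delta\log\log\log n/\log\log n)}$ on all directed graphs. For constant $k$, the exponent is therefore tight up to a constant on acyclic graphs, and up to a factor $\log\log\log n$ in general (Section 5).

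## 2. BACKGROUND

Let $G=(V,E,p)$ be a directed graph on $n$ nodes with positive edge probabilities. An edge $(x,y)$ has *tail* $x$ and *head* $y$. The graph is *symmetric* if the reverse of every edge is present with the same probability.

In the *Independent Cascade* (IC) model, each edge $e$ is independently *live* with probability $p_e$. Let $C(x)$ be the set of nodes reachable from $x$ along live edges, including $x$, and write $x\to Z$ if $C(x)$ meets $Z$. The spread of $S$ is $\sigma(S)=\mathbb E|\bigcup_{x\in S}C(x)|$. For another vector $q$ of edge probabilities we write $P_q$ and $\sigma_q$. Throughout,
$$\chi=\max_x\sigma(x),\qquad L=\ln n .$$

**Noise model.** Fix $\delta\in(0,1/2]$. The *noise* consists of independent mean-zero variables $\xi_e\in[-\delta,\delta]$, and the observed probabilities are $\tilde p_e=p_e(1+\xi_e)$. PT corresponds to uniform noise with $\delta=0.2$. We assume
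$$p_e\le \frac1{1+2\delta}\quad\text{for all }e. \tag{1}$$
Greedy starts from the empty set and repeatedly adds a node of largest marginal gain under $\tilde\sigma=\sigma_{\tilde p}$. Let $\tilde S$ be its first $k$ seeds.

PROBLEM 1 (PRICE OF NOISE). *How large can the* loss $\max_{|S|=k}\sigma(S)/\sigma(\tilde S)$ *be?*

The symbols $O$ and $\Omega$ hide absolute constants, and $n$ is always sufficiently large in terms of the fixed parameters. "With high probability" means with probability $1-o(1)$ over the noise.

Some assumption like (1) is needed, because PT rounds values above 1 down to 1, which biases the noise. Take a path on $n/2$ nodes and a disjoint star with $\sqrt n$ leaves, with all probabilities equal to 1. After rounding, each edge has mean $1-\delta/4$. By Markov's inequality, with high probability every stretch of $\lceil12L/\delta\rceil$ path edges is crossed with observed probability at most $1/n$. For $k=1$, greedy then picks the star and loses a factor $\Omega(\sqrt n)$.

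### 2.1 Other Related Work

The closest works are [9] and [10]. Random errors in the network are also studied in [1, 7], and optimization against adversarial errors in [5, 11]. We know of no earlier published bounds for Problem 1 of the kind proved here.

Our lower bound uses the amplification of unreliable networks due to Moore and Shannon [15], in the form given by Valiant [18].

The upper bound builds on the idea that an event is insensitive to variables that a decision tree rarely reads [16, 17]. Dewan and Muirhead [6] give an entropic version for a deterministic change of parameters, and Ahlberg *et al.* [2] use the idea to show that crossing probabilities concentrate in a random environment. Our inequality must handle noise whose coordinates have become arbitrarily correlated through conditioning. To do so we condition on a random half of the coordinates, a device related to pinning [14].

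We also use the reverse search of Borgs *et al.* [4]. For symmetric graphs only, we use an inequality conjectured by Kozma and Nitzan [13] and proved in 2026 (see [3, 8]).

## 3. WHY NOISE MATTERS

A single lucky path to an influential node gains little, since greedy can choose that node itself. To mislead greedy, a user must appear to reach *several* influential nodes almost surely, while in truth reaching none of them.

THEOREM 1. *Fix $\delta\in(0,1/2]$ and $0<p\le1/(1+2\delta)$, and let the noise be uniform on $[-\delta,\delta]$. There is $c=c(p,\delta)>0$ with the following property. For every large $n$ and $k\le\sqrt n$, there is an acyclic $n$-node graph, with all edge probabilities equal to $p$, on which the loss is at least $n^{c/\ln\ln n}$ with high probability. For $p=1/(1+2\delta)$ we have $c=\Omega(\delta)$.*

PROOF. A *gadget* is an acyclic graph with a source and a sink. Its *reliability* is the probability that the source reaches the sink. Call it *lucky* if $\xi_e\ge\delta/2$ on all its edges.

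**Base gadget.** Let $s$ be least with $(1+\delta/2)^s\ge20$, and let $\alpha=p^s\le1/20$. Put $w=\lfloor1/(4\alpha)\rfloor\ge1/(8\alpha)$ paths of length $s$ in parallel. The true reliability is at most $w\alpha\le1/4$. If the gadget is lucky, its observed reliability is at least $1-e^{-20w\alpha}\ge7/8$.

Let $b=ws$ be the number of edges. If $p=1/(1+2\delta)$, then $\alpha\ge(1+\delta/2)^{-4s}\ge25^{-4}$, and so $b=O(1/\delta)$.

**Amplification.** Put two copies of a gadget in series, and two such pairs in parallel. This maps reliability $x$ to $f(x)=1-(1-x^2)^2$, where $2f(x)\le(2x)^2$ and $4(1-f(x))\le(4(1-x))^2$.

Let $r$ be the power of two in $[\log_2L,\,2\log_2L)$. After $\log_2r$ rounds the gadget has $br^2$ edges. Its true reliability is at most $2^{-r}$, and if it is lucky, its observed reliability is at least $1-2^{-r}$.

A *link* consists of $m=\lfloor L/(32br^2)\rfloor$ copies of this gadget in series. It has at most $L/32$ edges and true reliability at most $2^{-mr}$. A lucky link has observed reliability at least $1-m2^{-r}\ge0.9$.

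**The graph.** Take $k$ disjoint components. Each has four *hubs*, and each hub points to $F=\lfloor n/(8k)\rfloor$ private leaves. Each component also has $\lceil n^{1/3}\rceil$ *roots*, and every root is joined to every hub of its component by a private link. Pad with isolated nodes.

All four links of a given root are lucky with probability at least $4^{-L/8}\ge n^{-1/5}$, independently across roots. So with high probability every component contains such a root. Assume this.

Consider one component. Let $X\in[2pF,6pF]$ be the sum of $\tilde p_e$ over its leaf edges. Any node reaches at most $L=o(pF)$ non-leaves. A root with four lucky links has observed spread at least $0.9X\ge1.8pF$, whereas a non-root has at most $1.5pF+L$. Hence the first seed that greedy takes in this component is a root. After that, every marginal gain in the component is at most $0.1X+2L<1.8pF$. Greedy therefore takes exactly one root from each component.

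A root has true spread at most $4pF\,2^{-mr}+L$, while a hub has at least $pF$. Since $mr=\Omega(L/(b\ln L))$ and $F=\Omega(\sqrt n)$, the theorem follows with $c=\Omega(1/b)$. □

## 4. ACCOUNTING FOR LUCK

Choosing one of $n$ users amounts to conditioning the noise on an event of probability about $1/n$. We now distribute the information in such an event over the edges, and bound what it can achieve.

**Luck.** Let $N\subseteq E$, let $\mu$ be the product law of $\xi_N=(\xi_e)_{e\in N}$, and let $Q$ be another law of $\xi_N$ with finite relative entropy $\mathrm{KL}(Q\|\mu)$. If $Q$ is $\mu$ conditioned on an event of probability $e^{-t}$, then $\mathrm{KL}(Q\|\mu)=t$.

For disjoint $D,K\subseteq N$, let $I(D\mid K)$ be the relative entropy of $Q(\xi_D\in\cdot\mid\xi_K)$ with respect to the $\mu$-law of $\xi_D$, averaged under $Q$. From now on $K$ is a uniformly random subset of $N$, independent of the noise. Define
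$$J_e=\mathbb E_K\,I(\{e\}\mid K\setminus\{e\}),\qquad \Psi(Q)=\mathbb E_K\,I(N\setminus K\mid K).$$
We call $J_e$ the *luck* of $e$.

LEMMA 1. *For $D\subseteq N$, let $Q_D$ be the conditional law of $\xi_{N\setminus D}$ given $\xi_D$. Then*
$$\sum_{e\in D}J_e\le2\big(\Psi(Q)-\mathbb E_Q\Psi(Q_D)\big).$$
*Also $0\le\Psi(Q)\le\mathrm{KL}(Q\|\mu)$. In particular, $\sum_{e\in N}J_e\le2\,\mathrm{KL}(Q\|\mu)$.*

PROOF. The chain rule gives the bounds on $\Psi$ and the identity $\Psi(Q)-\mathbb E_Q\Psi(Q_D)=\mathbb E_KI(D\setminus K\mid K)$. Relative entropy with respect to a product measure is superadditive. So the last quantity is at least $\mathbb E_K\sum_{e\in D\setminus K}I(\{e\}\mid K)=\frac12\sum_{e\in D}J_e$. □

**Decision trees.** A *decision tree* reads edges one at a time, never twice, and learns whether they are live. It may use independent randomness of its own. At the end it reports whether an event $A$ has occurred. Let $\mathrm{rev}(e)$ be the probability that it reads $e$ under $P_q$. For $D\subseteq N$, let $q^D$ be $q$ with $q_e$ replaced by $q_e(1+\xi_e)$ for $e\in D$.

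THEOREM 2. *Assume (1), and let $q\in[0,1]^E$ agree with $p$ on $N$. For every decision tree, every $D\subseteq N$ and every $\lambda>-1$,*
$$P_q(A)\ln(1+\lambda)\le\lambda\,\mathbb E_Q\big[P_{q^D}(A)\big]+4\delta\sum_{e\in D}p_e\,\mathrm{rev}(e)\,J_e .$$

PROOF. By averaging, we may assume that the tree is deterministic. Draw $\xi$ from $Q$. Put $\zeta_e=p_e(1+2\xi_e)$ for $e\in D\cap K$, and $\zeta_e=q_e$ otherwise. By (1), $\zeta\in[0,1]^E$. By multilinearity, $\mathbb E_KP_\zeta(A)=P_{q^D}(A)$.

For a node $\tau$ of the tree, let $M(\tau)>0$ be the expectation of $1+\lambda\mathbf 1_A$ when the tree is run from $\tau$ with probabilities $\zeta$. Suppose $\tau$ reads $e$ and has children $\tau_0$ (dead) and $\tau_1$ (live). Put $z=M(\tau_1)/M(\tau_0)$ and
$$\phi(\tau)=\ln M(\tau)-(1-q_e)\ln M(\tau_0)-q_e\ln M(\tau_1)=\ln(1-\zeta_e+\zeta_ez)-q_e\ln z .$$
Let $P_q(\tau)$ be the probability of visiting $\tau$. Summing over internal nodes, the terms telescope:
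$$\sum_\tau P_q(\tau)\phi(\tau)=\ln\big(1+\lambda P_\zeta(A)\big)-P_q(A)\ln(1+\lambda). \tag{2}$$

If $e\notin D$, then $\phi(\tau)\ge0$ by concavity of the logarithm.

If $e\in D$, condition on $K\setminus\{e\}$ and on the noise of its members. This fixes $z$, while the event $e\in K$ remains an independent fair coin. Let $a$ be the conditional mean of $\xi_e$, and let $\theta=p_e(1-2a)\in[0,1]$. Using $\ln(1-\zeta_e+\zeta_ez)\ge\zeta_e\ln z$ when $e\in K$, we see that the conditional mean of $\phi(\tau)$ is at least
$$\tfrac12\big[\ln(1-p_e+p_ez)-\theta\ln z\big]\ \ge\ -\tfrac12\mathrm{kl}(\theta\|p_e)\ \ge\ -\frac{(\theta-p_e)^2}{2p_e(1-p_e)}\ \ge\ -\frac{2p_ea^2}{\delta}.$$
Here $\mathrm{kl}$ is the binary relative entropy. The three steps use Jensen's inequality, the chi-square bound on $\mathrm{kl}$, and $1-p_e\ge\delta$, respectively.

Under $\mu$, the variable $\xi_e$ has mean zero and lies in an interval of length $2\delta$. Pinsker's inequality therefore gives $\mathbb Ea^2\le2\delta^2J_e$, and so $\mathbb E\phi(\tau)\ge-4\delta p_eJ_e$. Now take expectations in (2) and use $\ln(1+x)\le x$. □

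Note that $\mathrm{rev}(e)$ is computed *before* the noise on $D$ is applied. Taking $\lambda=-1/2$ gives
$$\mathbb E_Q\big[P_{q^D}(A)\big]\le2P_q(A)+8\delta\sum_{e\in D}p_e\,\mathrm{rev}(e)J_e. \tag{3}$$

COROLLARY 1. *In the setting of Theorem 2, suppose $p_e\,\mathrm{rev}(e)\le\rho$ for all $e\in N$. Each of the following holds with $\mu$-probability at least $1-e^{-t}$:*

(a) $P_{q^N}(A)\le2P_q(A)+16\delta\rho t$;

(b) $P_{q^N}(A)\ge e^{-1-8\delta t}P_q(A)$, *provided that $0<\rho\le P_q(A)$.*

PROOF. Suppose one of them fails with probability above $e^{-t}$. Let $Q$ be $\mu$ conditioned on that failure, so that $\sum_eJ_e\le2t$. For (a), this contradicts (3). For (b), let $x=\mathbb E_QP_{q^N}(A)>0$ and take $\lambda=P_q(A)/x-1$. Theorem 2 gives $\ln(P_q(A)/x)\le1+8\delta t$, again a contradiction. □

**Two-phase search.** The next lemma supplies most of our trees.

LEMMA 2. *For a node $v$ and sets $U,Z\subseteq V$, there is a tree that decides both $v\to U$ and $v\to Z$, such that every edge $e=(x,y)$ with $x\in U$ satisfies*
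$$q_e\,\mathrm{rev}(e)\le P_q(v\to U)\,P_q(x\to Z)\,\mathbf 1[x\notin Z].$$

PROOF. First search forward from $v$, reading the out-edges of every reached node outside $U$. Let $R$ be the reached set. It meets $U$ exactly when $v\to U$. If it does not, then $R=C(v)$ and we stop.

Otherwise set $Z'=Z$. While $Z'$ misses $R$ and some unread edge enters $Z'$ from outside, read that edge, and add its tail to $Z'$ if it is live. If $Z'$ comes to meet $R$, then $v\to Z$. If not, every edge entering $Z'$ is dead, and $v\not\to Z$.

The edge $e$ can be read only in the second phase. This requires that $x\notin Z$ and that $y$ reaches $Z$ through edges not read in the first phase. Hence $\mathrm{rev}(e)\le P_q(v\to U)P_q(y\to Z)$. Finally, $q_eP_q(y\to Z)\le P_q(x\to Z)$, because $C(y)$ does not depend on $e$. □

To handle spreads, we take $Z=\{u\}$ for a uniformly random node $u$, so that $P_q(x\to Z)=\sigma_q(x)/n$.

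## 5. INFLUENCE MAXIMIZATION UNDER NOISE

THEOREM 3. *Fix $\delta\in(0,1/2]$, assume (1), and let the noise be independent, mean-zero and supported in $[-\delta,\delta]$. Put $\gamma=1$ if $G$ is acyclic or symmetric, and $\gamma=\ln\ln\ln n$ otherwise. For large $n$, with probability $1-O(1/\ln n)$, the loss is at most*
$$k\cdot n^{O(\delta\gamma/\ln\ln n)} .$$

### 5.1 Overview of the argument

We sort the nodes into levels by their true spread. If greedy chooses a node from a very low level, then in the observed graph its cascade must climb to the top levels with fair probability. Cut the levels into blocks. There are many blocks, so most of them must be crossed *almost surely*.

The key step shows that near certainty is expensive. Crossing a block with failure probability $\eta$ requires luck of order $\ln(1/\eta)/(\delta\gamma)$ per level. The total luck available is only $O(\ln n)$, and this limits the number of levels.

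### 5.2 Proof of Theorem 3

We first show that, in the true graph, a weak node rarely reaches any strong node.

LEMMA 3. *Let $m>0$ and $U=\{y:\sigma(y)\ge m\}$. Then $P_p(x\to U)\le\kappa\,\sigma(x)/m$ for all $x$, where $\kappa=1$ if $G$ is acyclic or symmetric, and $\kappa=13L$ otherwise.*

PROOF. We may assume $U\ne\emptyset$, so $m\le n$.

**Acyclic graphs.** Fix a topological order. The event that $y$ is the earliest member of $U\cap C(x)$ depends only on edges whose heads come no later than $y$. The set $C(y)$ depends only on the other edges, and on this event $C(y)\subseteq C(x)$. Summing over $y$ gives $\sigma(x)\ge mP_p(x\to U)$.

**Symmetric graphs.** Here $C(x)$ has the law of the cluster of $x$ in undirected percolation, since a forward search needs to test each adjacent pair only once. The Kozma–Nitzan inequality [3, 8] states that, for independent percolation on any finite undirected graph,
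$$P(x\leftrightarrow z)\ge P(x\leftrightarrow U)\min_{y\in U}P(y\leftrightarrow z).$$
Add a new node $z$, joined to every node with probability $\varepsilon$. Then $P(y\leftrightarrow z)=\varepsilon\sigma(y)+o(\varepsilon)$ for all $y\in V$. Letting $\varepsilon\to0$ gives the claim.

**General graphs.** Put $b=m/(12L)$ and $\theta=1/(4b)$, and fix $y\in U$. Explore $C(x)$ by reading out-edges of reached nodes, one at a time. Let $M$ and $H$ be the conditional expectations of $|C(x)|$ and $|C(x)\cup C(y)|$. Stop if $M$ exceeds $b$. Since $M$ is a nonnegative martingale, this has probability at most $\sigma(x)/b$.

Suppose we read $e$ and find the state $\omega\in\{0,1\}$. Making $e$ live adds the same set, the set reachable from its head, to both $C(x)$ and $C(x)\cup C(y)$. So $M$ changes by $(\omega-p_e)\Delta$ and $H$ by $(\omega-p_e)\Delta'$, where $0\le\Delta'\le\Delta$.

We claim that $Y=e^{-\theta H}(\frac32-e^{-\theta M})$ is a supermartingale until we stop. Let $u=\mathbb Ee^{-\theta(\omega-p_e)\Delta}\ge1$. By convexity, $\mathbb Ee^{-\theta(\omega-p_e)\Delta'}\le u$. The two factors of $Y$ are positive and oppositely monotone in $\omega$. So the expected next value of $Y$ is at most
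$$e^{-\theta H}\,u\,\big(\tfrac32-ue^{-\theta M}\big).$$
As $e^{-\theta M}\ge e^{-1/4}>3/4$, this expression decreases for $u\ge1$. At $u=1$ it equals $Y$, which proves the claim.

Initially $Y\le\frac32e^{-\theta m}=\frac32n^{-3}$. If $M$ never exceeds $b$ and $y$ is reached, then at the end $H=M\le b$ and $Y\ge1/3$. This event therefore has probability at most $5n^{-3}$. Summing over $y$ gives $P_p(x\to U)\le12L\sigma(x)/m+5n^{-2}$, which suffices since $\sigma(x)/m\ge1/n$. □

**Levels.** For integers $a\ge0$, let
$$U_a=\{x:\sigma(x)\ge2^{-a}\chi\}.$$
Let $P_a$ and $\sigma_a$ refer to the graph in which the noise is applied only to edges with tail outside $U_a$. Put $\pi_a(x)=P_a(x\to U_a)$. The event $x\to U_a$ depends only on those edges, so $\pi_a(x)=P_{\tilde p}(x\to U_a)$, which is nondecreasing in $a$. Set
$$\ell=2\lceil12\log_2L\rceil,\qquad\eta=L^{-1/2},\qquad W=\ln(1/\eta).$$

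LEMMA 4. *With probability $1-O(1/L)$, the following hold for all nodes $x$ and all $a,j\le L$:*
$$P_a(x\to U_j)\le2P_p(x\to U_j)+32L\kappa\,2^{j-a}, \tag{4}$$
$$\sigma_\ell(x)\le2\sigma(x)+32L\,2^{-\ell}\chi, \tag{5}$$
$$\tilde\sigma(x)\le2\sigma_\ell(x)+32L\,\pi_\ell(x)\max_y\sigma_\ell(y), \tag{6}$$
$$\max_y\tilde\sigma(y)\ge\chi/L^5. \tag{7}$$

PROOF. For (4)–(6), apply Corollary 1(a) with $t=4L$ to the trees of Lemma 2, and take a union bound.

- For (4), let $N$ be the edges with tail outside $U_a$, and take $q=p$, $U=V$ and $Z=U_j$. Lemma 3 allows $\rho=\kappa2^{j-a}$.
- For (5), do the same with $a=\ell$ and a random singleton $Z$. Then $\rho=2^{-\ell}\chi/n$.
- For (6), fix the noise on the edges with tail outside $U_\ell$ and include it in $q$. Let $N$ be the remaining edges, and take $U=U_\ell$ and a random singleton $Z$. Then $\rho=\pi_\ell(x)\max_y\sigma_\ell(y)/n$.

For (7), apply Corollary 1(b) to a node of spread $\chi$, with $q=p$, $N=E$, $U=V$, a random singleton $Z$, $\rho=\chi/n$ and $t=\ln L$. □

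Let $\ell\le a\le L$ and $v\notin U_a$. Call $a$ *smooth for $v$* if

1. inequality (4) holds for this $a$, all $x$ and all $j\le L$;
2. $\pi_a(v)\ge L^{-7}$; and
3. $\pi_{a-\ell}(v)\ge(1-\eta)\pi_a(v)$.

Conditions 1 and 2 depend only on the noise of edges with tail outside $U_a$. Condition 3 depends only on the noise of edges with tail outside $U_{a-\ell}$.

LEMMA 5. *There is an absolute constant $c_0>0$ with the following property. Given any values of the noise on the edges with tail outside $U_a$, the probability that $a$ is smooth for $v$ is at most $\exp(-c_0\ell\ln L/(\delta\gamma))$.*

PROOF. We may assume that conditions 1 and 2 hold. Let $q$ be the vector defining $P_a$, let $\pi=\pi_a(v)$, and let $N$ be the edges with tail in $U_a\setminus U_{a-\ell}$. Suppose condition 3 has probability $e^{-t}>0$, and let $Q$ be the law of $\xi_N$ conditioned on it. We must bound $t$ from below.

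By (4), Lemma 3 and condition 2,
$$P_q(v\to U_j)\le34L\kappa\,2^{j-a}\le\pi L^{10}2^{j-a}. \tag{8}$$
Let $A_j$ be the event that $v\to U_a$ but $v\not\to U_j$. For $j\ge a-\ell$, condition 3 gives $P_{q^N}(A_j)\le\eta\pi$, $Q$-almost surely.

**Case 1: $G$ is acyclic or symmetric.** Consider the $\ell/2$ indices $j$ with $a-\ell\le j<a-\ell/2$. For these, (8) gives $P_q(A_j)\ge\pi/2$. Decide $A_j$ by the tree of Lemma 2 with $U=U_a$ and $Z=U_j$. Theorem 2 with $D=N$ and $\lambda=1/\eta$ gives, after division by $\pi$,
$$\frac W2\le1+4\delta\sum_{e=(x,y)\in N}J_e\,P_q(x\to U_j)\,\mathbf 1[x\notin U_j].$$
For each $x$, (4) and Lemma 3 with $\kappa=1$ show that the sum over these indices satisfies
$$\sum_{j:\,x\notin U_j}P_q(x\to U_j)\le2\sum_{j:\,2^j\sigma(x)<\chi}\frac{2^j\sigma(x)}{\chi}+32L\,2^{-\ell/2}\le5. \tag{9}$$
Summing over $j$ and using $\sum_eJ_e\le2t$, we obtain $\delta t\ge\ell(W-2)/160$, as required.

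**Case 2: $G$ is arbitrary.** Now $\kappa$ is too large for (9). We instead draw $\xi_N$ from $Q$ and reveal it in adaptively chosen batches. Write $Z=U_{a-\ell}$. When the noise on $R\subseteq N$ has been revealed, put
$$h=\frac{P_{q^R}(v\to Z)}{\pi},\qquad g_e=\frac{P_{q^R}(x\to Z)}{h}\quad\text{for }e=(x,y)\in N\setminus R .$$
We have $h>0$, since condition 3 implies that there is a path from $v$ to $Z$. By (8), initially $h\le2^{-\ell/2}$. We stop as soon as $h>1/2$.

Suppose $h\le1/2$. Let $J_e$ now denote luck under the conditional law $Q_R$. We apply Theorem 2 twice, with $q^R$, $N\setminus R$ and $Q_R$ in place of $q$, $N$ and $Q$.

*Choosing the batch.* The event $A_{a-\ell}$ has probability at least $\pi/2$ under $q^R$. Decide it by exploring all of $C(v)$ forward. An edge $e=(x,y)\in N\setminus R$ is then read with probability $P_{q^R}(v\to x)$. This is at most $\pi$, since $x\in U_a$. It is also at most $\pi/g_e$, because increasing events are positively correlated (Harris's inequality):
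$$P_{q^R}(v\to x)\,P_{q^R}(x\to Z)\le P_{q^R}(v\to Z).$$
Theorem 2 with $D=N\setminus R$ and $\lambda=1/\eta$ therefore gives
$$\delta\sum_{e\in N\setminus R}J_e\min(1,1/g_e)\ge\frac{W-2}{8}\ge\frac W{10}.$$
For $i\ge0$, let $D_i=\{e\in N\setminus R:g_e\le4^i\}$ and $\Lambda_i=\delta\sum_{e\in D_i}J_e$. The left side above is at most $\sum_{i\ge0}4^{1-i}\Lambda_i$. So some $i$ satisfies $\Lambda_i\ge2^iW/80$. Take the least such $i$, write $\Lambda=\Lambda_i$, and reveal the noise on $D_i$. This batch is nonempty, so the process reaches $h>1/2$ within $|N|$ batches.

*The effect of the batch.* Let $h'$ be the new value of $h$. Decide $v\to Z$ by the tree of Lemma 2 with $U=U_a$. It has $p_e\,\mathrm{rev}(e)\le\pi h\,4^i$ on $D_i$. For large $n$ we have $\Lambda\ge\max(9,2^i)$, so (3) gives
$$\mathbb E[h'\mid\xi_R]\le h\,(2+8\cdot4^i\Lambda)\le h\Lambda^4 .$$
By Jensen's inequality and $\Lambda\ge W/80$,
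$$\mathbb E[\ln h'-\ln h\mid\xi_R]\le4\ln\Lambda\le\frac{320\ln W}{W}\,\Lambda .$$

*Summing over batches.* By Lemma 1, each $\Lambda$ is at most $2\delta$ times the expected decrease of $\Psi(Q_R)$ caused by its batch. Hence the expected sum of all the $\Lambda$'s is at most $2\delta t$. Meanwhile $\ln h$ always grows by at least $(\ell/2-1)\ln2$ in total. Thus
$$(\ell/2-1)\ln2\le\frac{640\,\delta t\ln W}{W}.$$
Since $W=\frac12\ln L$ and $\ln W\le\ln\ln\ln n$, the lemma follows. □

*Proof of Theorem 3.* Let
$$B=\left\lceil\frac{6\delta\gamma L}{c_0\,\ell\ln L}\right\rceil .$$
For large $n$ we have $(B+1)\ell\le L$ and $B\ge14\sqrt L\ln L$.

Fix $v\notin U_{(B+1)\ell}$, and consider the $B$ indices $a=(B+1)\ell,B\ell,\dots,2\ell$ in this order. The noise on which Lemma 5 conditions determines the smoothness of all earlier indices. So any prescribed set of at least $B/2$ indices is entirely smooth with probability at most $e^{-3L}=n^{-3}$. There are at most $n$ choices of $v$ and at most $2^B\le n$ sets. Hence, with probability at least $1-1/n$, no node outside $U_{(B+1)\ell}$ has $B/2$ or more smooth indices. Assume this, together with the conclusions of Lemma 4.

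Let $v$ be the first seed of greedy, and suppose $v\notin U_{(B+1)\ell}$. By (7), $\tilde\sigma(v)\ge\chi/L^5$. By (5), $\sigma_\ell(v)\le34L^{-23}\chi$ and $\max_y\sigma_\ell(y)\le3\chi$. Then (6) gives $\pi_\ell(v)\ge L^{-7}$. So conditions 1 and 2 hold at all $B$ indices, and
$$\sum_{i=1}^B\left(1-\frac{\pi_{i\ell}(v)}{\pi_{(i+1)\ell}(v)}\right)\le\sum_{i=1}^B\ln\frac{\pi_{(i+1)\ell}(v)}{\pi_{i\ell}(v)}\le7\ln L .$$
Condition 3 therefore fails for at most $7\sqrt L\ln L\le B/2$ indices, which is a contradiction.

It follows that
$$\sigma(\tilde S)\ge\sigma(v)\ge2^{-(B+1)\ell}\chi=\chi\, n^{-O(\delta\gamma/\ln\ln n)}.$$
No set of $k$ nodes has spread above $k\chi$, and the theorem follows. □

## 6. CONCLUSIONS AND DISCUSSION

The robustness observed in [9] cannot be turned into a constant or polylogarithmic guarantee at any fixed noise level. Under (1), and for a constant number of seeds, it can be turned into a subpolynomial one. On acyclic graphs the worst-case loss is $n^{\Theta(\delta/\log\log n)}$. These results are asymptotic and their constants are large, so they do not conflict with the experiments on Flixster and Flickr.

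We leave three questions unresolved.

1. On general directed graphs, our two exponents differ by a factor $\log\log\log n$. A constant $\kappa$ in Lemma 3 would make the sum in (9) constant and close this gap.
2. Our upper bound uses only the first seed, so it matches the lower bound only for $k\le n^{O(\delta/\log\log n)}$.
3. Theorem 1 concerns greedy run directly on the observed probabilities. An algorithm that discounts lucky-looking users might lose much less.
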